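# Second-Order Analysis of the Truncation Window for Random Convolutional Codes Above the Cutoff Rate via a Brownian Pursuit Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract**

The classical rule for the truncation window of the Viterbi decoder comes from equating two error exponents. Shieh, Chen and Han [1] remarked that the rule tends to ask for too long a window, and they attributed this to the factors in front of the exponentials. This work determines the order of those factors.

We consider random time-varying $(n,k,m)$ convolutional codes on binary-input symmetric memoryless channels whose log-likelihood ratio has finite moments of all orders. Strictly between the cutoff rate and capacity, we find the maximum-likelihood (ML) frame error probability up to a constant factor, and show that no encoder with the same number of states does better by more than a constant factor. Strictly between the critical rate and capacity, and for $m\ge2\tau$, the ensemble bit error rate with window $\tau$ is $\tau^{-\alpha+o(1)}e^{-n\tau E_r(R)}$. Here $\alpha=(1+\rho)/2+2\theta$, where $\rho$ is Gallager's parameter and $\theta$ is the survival exponent of a Brownian prey chased by a fractional number $1+\rho$ of pursuers. It follows that these codes have a polynomially smaller bit error rate than every block code of the same rate and decoding window. It also follows that, above the cutoff rate, the window needed for negligible degradation is shorter than Forney's by $(c_*+o(1))\log m$, with a constant $c_*>0$ that we identify.

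**Index Terms**

Convolutional codes, Viterbi algorithm, path truncation, random coding, exact asymptotics, branching random walk

## I. Introduction

A Viterbi decoder that runs on a long message cannot wait for the end of the trellis. It keeps the last $\tau$ branches of each survivor and forces a decision on the oldest one. Under the best state strategy, this decision is read from the survivor with the best metric. The window $\tau$ fixes the latency and the path memory of the decoder, so one wants the smallest window that preserves ML performance.

In [2], Viterbi showed that the ML error probability of the best codes of memory $m$ has exponent $E_c(R)$ above the cutoff rate. In [3], Forney bounded the truncation error by that of a block code of $\tau$ branches, which has exponent $E_r(R)$. Equating the two gives the window $mE_c(R)/E_r(R)$. Bounds for specific codes and for other traceback strategies were later obtained in [4] and [5].

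Shieh, Chen and Han [1] applied Forney's criterion to the early elimination of paths in a priority-first search. In discussing their simulations, they noted that Forney's window is usually longer than necessary, and explained this by the multiplicative constants in the two upper bounds. A comparison of upper bounds cannot settle the matter. One needs the true subexponential factors of both error probabilities.

For block codes such factors are known. On a symmetric nonsingular channel above the critical rate, the best code of length $N$ has error probability of order $N^{-(1+\rho)/2}e^{-NE_r(R)}$ [6], [7]. For convolutional codes, the literature offers upper bounds with improved constants [8], exponents of typical codes [9], and exact formulas for individual codes of small memory [10], [11]. For decoding with a fixed delay, Pinsker [12] and Sahai [13] showed that on symmetric channels the exponent cannot exceed the sphere-packing exponent. Lee, Tan and Khisti [14] gave achievability results for rates tending to capacity. Numerical studies favor convolutional codes over block codes at short delays [15]. To our knowledge, neither of the two polynomial factors has been determined.

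In this paper we determine both, for the random ensemble and the channels specified in Section II. The factor of the truncation error is not that of a block code. It involves a pursuit exponent that has a simple value on the binary symmetric channel (BSC) and a strictly smaller value on every other channel of our class. The two factors give the second-order term of the truncation window. They also separate fixed-delay decoding from block coding, although the two have the same exponent.

The method comes from the study of branching random walks, where barrier arguments explain the logarithmic correction to the maximum [16], [17]. The closest work is that of Mallein and Miłoś [18]. They showed that in a typical time-dependent random environment this correction is governed by a conditional persistence exponent. In decoding, the environment is the received sequence and errors occur in atypical environments, so a fractional moment of the persistence probability is needed instead. The integer moments are the Brownian pursuit probabilities studied in [19]. We must also handle merging in the trellis and the limited independence of a linear code.

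Section II gives the model and the tools. Section III introduces the pursuit exponent and states the results, which are proved in Section IV. Section V evaluates them for the BSC, and Section VI lists what remains open. All logarithms are to base $e$.

## II. Preliminaries

### A. System Model and the Truncated Viterbi Decoder

The channel $W(y|x)$ is memoryless, binary-input and symmetric, with capacity $C>0$. We assume throughout that $\phi(y)=\log[W(y|0)/W(y|1)]$ has finite moments of all orders. This covers the BSC and the binary-input Gaussian channel, with or without symmetric quantization. It excludes the erasure channel.

Fix $n$ and $k$, and put
$$\kappa=k\log2,\qquad R=\kappa/n,\qquad \nu=m\kappa .$$
The inputs $u_0,\dots,u_{L-1}\in\mathbb F_2^k$ are independent and uniform, and all other $u_j$ are zero. The state at level $j$ is $(u_{j-1},\dots,u_{j-m})$, so there are at most $e^\nu$ states. Branch $j$ joins levels $j$ and $j+1$ and carries the label
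$$(u_j,\dots,u_{j-m})G_j+d_j\in\mathbb F_2^n ,$$
where all entries of the $G_j$ and $d_j$ are independent fair bits.

Labels at different levels are independent. Since three distinct binary vectors are affinely independent, *any three distinct branches at one level have independent uniform labels*.

With window $\tau$, the decoder reads $u_t$ from a best survivor at level $t+\tau$. Ties are resolved arbitrarily, with the same survivors in the truncated and untruncated decoders. We average the bit error rate over the ensemble and take the upper limit as $L\to\infty$. The result is denoted by

- $P_b(m,\tau)$ for the truncated decoder;
- $P_b(m,\infty)$ for the untruncated ML decoder;
- $P_b^*(m,\tau)$ for the best rule that decides $u_t$ from the outputs up to level $t+\tau$.

Errors in $u_t$ and in its bits have rates within a factor $k$ of each other.

By the shift invariance of the ensemble, we may take the correct path to be the zero path. We write $\boldsymbol x$ for its labels and $\boldsymbol y$ for the outputs. A *closed detour* leaves the zero state and ends at its first return, so it has more than $m$ branches. An *open detour* leaves the zero state and has not yet returned. A detour *wins* if it is at least as likely as the corresponding part of the correct path.

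The letters $c$ and $K$ denote positive constants that do not depend on $m$, $\tau$ or $L$.

### B. Random Coding Analysis and Forney's Window

For $0\le a\le1$, let
$$w_a(y)=\tfrac12W(y|0)^{1/(1+a)}+\tfrac12W(y|1)^{1/(1+a)},\qquad E_0(a)=-\log\int w_a(y)^{1+a}\,dy .$$
Gallager's function $E_0$ is strictly increasing and strictly concave [20]. The capacity, cutoff rate and critical rate are $C=E_0'(0)$, $R_0=E_0(1)$ and $R_{cr}=E_0'(1)$.

Put $\Lambda(a)=n[E_0(a)-aR]$. For $R_{cr}<R<C$, the function $\Lambda$ has its maximum at some $\rho\in(0,1)$, and we write
$$\Gamma=\Lambda(\rho)=nE_r(R),\qquad\lambda=1+\rho .$$
For $R_0<R<C$, it also has a zero $\rho_c\in(\rho,1)$, and $nmE_c(R)=\rho_c\nu$. Up to an additive constant, Forney's window is
$$\tau_F=\rho_c\nu/\Gamma. \tag{1}$$

Define
$$\imath_a(x,y)=\log\frac{W(y|x)^{1/(1+a)}}{w_a(y)},\qquad Q_a(y)=e^{E_0(a)}w_a(y)^{1+a}.$$
The *$a$-score* $\xi_j$ of a branch is the sum of $\imath_a$ over its $n$ symbols, minus $\kappa$. The score $S$ of a path is the sum of its branch scores, $S_j$ denotes the partial sums, and $e^S$ is the *weight* of the path. Among paths on the same levels, likelihood is proportional to $e^{(1+a)S}$.

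Let $\mathbb P_a$ be the law under which the symbol pairs of $(\boldsymbol x,\boldsymbol y)$ are independent with density $\frac12Q_a(y)e^{\imath_a(x,y)}$, and the $G_j$ are unchanged. The true law is $\mathbb P=\mathbb P_0$. Differentiation of $E_0$ gives $\mathbb E_a\xi_j=\Lambda'(a)$. On $T$ branches of the correct path,
$$d\mathbb P=e^{-T\Lambda(a)+aS_T}\,d\mathbb P_a. \tag{2}$$

Call a path *fresh* if its labels are independent and uniform given what has been revealed. For a fresh path of $T$ branches and any function $F\ge0$ of its labels,
$$\mathbb E[e^{S_T}F\mid\boldsymbol y]=e^{-\kappa T}\,\mathbb E_a[F\mid\boldsymbol y]. \tag{3}$$
Hence fresh paths of a common length that leave one node have expected total weight at most $1$. Fresh paths joining two given nodes $T$ levels apart have expected total weight at most
$$\max\{e^{-\kappa T},e^{-\nu}\}. \tag{4}$$

Detours are fresh given $(\boldsymbol x,\boldsymbol y)$. On a given interval of $T$ branches, Markov's inequality therefore yields
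$$\Pr(\text{an open detour wins}\mid\boldsymbol x,\boldsymbol y)\le e^{-S_T},\qquad \Pr(\text{a closed detour wins}\mid\boldsymbol x,\boldsymbol y)\le e^{-S_T-\nu}, \tag{5}$$
where $S_T$ is the score of the correct path. Raising to the power $a$ and using (2) gives the classical unconditional bounds
$$e^{-T\Lambda(a)}\qquad\text{and}\qquad e^{-a\nu-T\Lambda(a)}. \tag{6}$$

### C. Probabilistic Tools

Under $\mathbb P_a$, the $\xi_j$ are conditionally independent given $\boldsymbol y$. They satisfy $\xi_j\le n\log2$ and $\mathbb E_a[e^{-\xi_j}\mid\boldsymbol y]=e^\kappa$. Thus their conditional $p$th absolute moments are at most $(Kp)^p$, uniformly in $\boldsymbol y$.

Let $\mu_j$ and $v_j$ be their conditional means and variances, and let $v=\mathbb E_av_j>0$. By the Berry–Esseen theorem,
$$\sup_z\ \mathbb P_a(z\le S_T\le z+1\mid\boldsymbol y)\le K/\sqrt T\qquad\text{if }\textstyle\sum_{j<T}v_j\ge vT/2. \tag{7}$$
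The condition in (7) fails with $\mathbb P_a$-probability at most $e^{-cT}$.

We use Sakhanenko's theorem [21] in the following form. For $p>2$, independent centered variables $X_i$ can be coupled with independent centered Gaussian variables $X_i'$ of the same variances so that
$$\mathbb E\max_j\Big|\sum_{i\le j}(X_i-X_i')\Big|^p\le(Kp)^{2p}\sum_i\mathbb E|X_i|^p,$$
with $K$ absolute. Suppose there are at most $\tau$ variables, with moments as above. For fixed $\delta>0$ and large $\tau$, the choice $p=\tau^{\delta/4}$ gives
$$\Pr(\text{coupling error}>\tau^\delta)\le\exp(-\tau^{\delta/4}). \tag{8}$$

Finally, let $B$ be a Brownian motion, let $f(0)=0$, and write $\|f\|^2=\int f'^2$. The Cameron–Martin formula and Hölder's inequality give, for $F\ge0$ and $p>1$,
$$\mathbb EF(B+f)\le\big(\mathbb EF(B)^p\big)^{1/p}\exp\frac{\|f\|^2}{2(p-1)}. \tag{9}$$
The same holds for a Brownian bridge when $f$ vanishes at both ends.

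## III. The Pursuit Exponent and the Main Results

The following observation motivates the analysis. In a truncation error, the correct path and a wrong path finish the window with $\rho$-scores near zero. If either score had been large inside the window, the descendants of that node would have finished far ahead. Both paths must therefore stay below a barrier, a constraint that the block code bound ignores. The two paths see the same received sequence, so their chances of doing so are correlated.

The correlation is measured by
$$r=\frac{\operatorname{Var}_\rho(\mu_j)}{\operatorname{Var}_\rho(\xi_j)}\in[0,1).$$
The conditional mean of $\imath_\rho$ is a strictly increasing function of $|\phi(y)|$. Hence $r=0$ exactly when $|\phi|$ is constant, that is, when the channel is equivalent to a BSC.

Let $A$ and $B$ be independent standard Brownian motions, and put $X=\sqrt r\,A+\sqrt{1-r}\,B$. Define
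$$q(s,t)=\Pr\big(X\le0\text{ on }[s,t]\ \big|\ A\big),\qquad \theta=-\lim_{T\to\infty}\frac{\log\mathbb E\,q(1,T)^{\lambda}}{\log T}. \tag{10}$$
If $\lambda$ were an integer, $\mathbb E\,q^\lambda$ would be the probability that $\lambda$ independent pursuers $\sqrt{1-r}\,B_i$ all stay behind the prey $-\sqrt r\,A$.

**Lemma 1.** *The limit in (10) exists, and*
$$\frac12<\frac{1-\rho}2+\frac{\rho\pi}{2\arccos(-r)}\le\theta\le\frac{1+\rho}2 .$$
*The last inequality is an equality if and only if $r=0$.*

*Proof.* Decreasing functions of independent increments are positively correlated (Harris's inequality). Applied to $B$, this gives $q(1,TT')\ge q(1,T)\,q(T,TT')$. Applied to $A$, together with Brownian scaling, it gives
$$\mathbb E\,q(1,TT')^\lambda\ge\mathbb E\,q(1,T)^\lambda\;\mathbb E\,q(1,T')^\lambda .$$
The limit exists by subadditivity.

We have $\mathbb E\,q(1,T)=\pi^{-1}\arcsin T^{-1/2}$. Jensen's inequality then gives $\theta\le\lambda/2$, with equality when $r=0$.

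The moment $\mathbb E\,q(1,T)^2$ is the probability that a planar Brownian motion stays in a wedge of angle $\omega=\arccos(-r)<\pi$ during $[1,T]$. The exit time from such a wedge has finite moments of all orders below $\pi/(2\omega)$ [22]. Scaling in the position at time $1$ gives $\mathbb E\,q^2\le T^{-\pi/(2\omega)+o(1)}$. The lower bound on $\theta$ follows from $\mathbb E\,q^\lambda\le(\mathbb E\,q)^{1-\rho}(\mathbb E\,q^2)^\rho$.

Now let $r>0$, and put $U(z)=\Pr(X_t\le z\sqrt t\text{ on }[1,T])$. Harris's inequality on dyadic intervals gives a constant $z_0$ with $U(z_0)\ge T^{-1/4}$ for all $T\ge2$. Gaussian measures are log-concave, so $U$ is log-concave. Hence $U(\delta z_0)\ge cT^{-1/2+\delta/4}$ for $0<\delta<1$.

Shift $A$ by the function equal to $-\delta z_0\sqrt{t/r}$ on $[1,T]$ and linear on $[0,1]$. Then (9) with $p=\lambda$ gives
$$U(\delta z_0)\le K\big(\mathbb E\,q(1,T)^\lambda\big)^{1/\lambda}\,T^{K\delta^2}.$$
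For small $\delta$ this forces $\theta<\lambda/2$. ∎

The first theorem concerns decoding without truncation. A *finite-state encoder* starts in a fixed state. At each of $L$ levels it reads $k$ bits and emits $n$ bits, and afterwards it may emit any tail determined by its final state. It may be nonlinear and time-varying.

**Theorem 1.** *Let $R_0<R<C$, let $m$ be large, and let $L\ge Km$.*

*(i) The ensemble ML frame error probability is at most $KL\,m^{-\rho_c/2}e^{-\rho_c\nu}$.*

*(ii) Every finite-state encoder with at most $2^{km}$ states has, under every decoder, frame error probability at least $c\min\{1,\,L\,m^{-\rho_c/2}e^{-\rho_c\nu}\}$.*

*(iii) $P_b(m,\infty)$ is within constant factors of $m^{1-\rho_c/2}e^{-\rho_c\nu}$.*

The main result concerns the truncation error. Put
$$\alpha=\frac{1+\rho}2+2\theta. \tag{11}$$

**Theorem 2.** *Let $R_{cr}<R<C$, and let $\tau\to\infty$. The following hold uniformly in $m\ge\tau^{3/4}$ and $0\le t\le L-\tau$.*

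*(i) The probability that the traced path avoids the correct state at all levels $t+1,\dots,t+\tau$ is at most $\tau^{-\alpha+o(1)}e^{-\Gamma\tau}$.*

*(ii) $P_b^*(m,\tau)\ge\tau^{-\alpha-o(1)}e^{-\Gamma\tau}$.*

*In particular, for $m\ge2\tau$, both $P_b(m,\tau)$ and $P_b^*(m,\tau)$ equal $\tau^{-\alpha+o(1)}e^{-\Gamma\tau}$.*

**Corollary.** *Let $R_{cr}<R<C$ and $m\ge2\tau$. Every block code of length $n\tau$ and rate $R$ has, under every decoder, bit error rate at least*
$$\tau^{2\theta-1-o(1)}\,P_b(m,\tau),$$
*where $2\theta-1>0$.*

The two theorems together locate the truncation window.

**Theorem 3.** *Let $R_0<R<C$, and put*
$$\tau^*=\tau_F-\frac{\alpha+1-\rho_c/2}{\Gamma}\,\log m. \tag{12}$$
*Fix $\eta>0$ and let $m\to\infty$.*

*(i) If $\tau\ge\tau^*+\eta\log m$, then $P_b(m,\tau)/P_b(m,\infty)\to1$.*

*(ii) If $\tau\le\tau^*-\eta\log m$, then $P_b^*(m,\tau)/P_b(m,\infty)\to\infty$.*

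Part (ii) applies to every decision rule, including the majority vote and random state strategies described in [1].

## IV. Analysis of the Error Probabilities and of the Window

### A. The Maximum-Likelihood Error

This subsection proves Theorem 1. Scores are $\rho_c$-scores. Under $\mathbb P_{\rho_c}$ their drift is $-\gamma$, where $\gamma=-\Lambda'(\rho_c)>0$. Under $\mathbb P$ their drift is positive, by $\mathbb Ee^{-\rho_c\xi_j}=1$ and Jensen's inequality. Put $T_c=\nu/\gamma$.

*Upper bounds.* Let $b=\nu+\frac12\log m$ and $T>m$. When the condition in (7) holds, (3) and (7) improve the second bound in (5) to $Ke^{-S_T-b}$. By (2), the probability that a winning closed detour starts at a given level is then at most
$$Ke^{-\rho_cb}\sum_T\mathbb E_{\rho_c}\min\big\{e^{\rho_c(S_T+b)},\,e^{-(1-\rho_c)(S_T+b)}\big\}+e^{-\rho_c\nu}\sum_{T>m}e^{-cT}.$$
A random walk with nonzero drift makes a bounded expected number of visits to any unit interval. The first sum is therefore bounded, and the whole expression is at most $Km^{-\rho_c/2}e^{-\rho_c\nu}$. This proves (i).

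Fix $\delta>0$ and take $a$ slightly below $\rho_c$ in (6). Summing over intervals gives
$$\Pr\big(\text{a winning closed detour longer than }(1+\delta)T_c\text{ covers branch }t\big)\le e^{-\rho_c\nu-cm}, \tag{13}$$
with $c$ depending on $\delta$. A shorter detour covering branch $t$ has $O(m)$ possible starting levels. This gives the upper bound in (iii).

*A packing inequality.* By symmetry, $Q_a(y)e^{\imath_a(x,y)}$ is a channel. Under it, as under $W$, the $a$-scores of the transmitted branches are independent of the message. Suppose $M$ equiprobable words of $T$ branches are sent over this tilted channel. The decoding regions are disjoint, so every decoder satisfies
$$\Pr(\text{correct decoding},\ S_T\le-b)\le e^{\kappa T-b}/M. \tag{14}$$

*The converse on one block.* Consider $\lceil2T_c\rceil$ consecutive branches of a finite-state encoder with a given initial state. Reveal the final state to the decoder. Now let $b=\nu+\frac12\log m+K_1$.

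For $0\le s\le T_c/2$ and $|T-T_c|\le K_0\sqrt m$, let $\mathcal A_{s,T}$ be the event that, within the block,

- $s$ is the unique maximizer of $S_j$ over $j\le s+T$;
- $s+T$ is the unique minimizer of $S_j$ over $j\ge s$;
- $b\le S_s-S_{s+T}\le b+K_0$.

Any two of the intervals $[s,s+T]$ overlap, so these events are disjoint. The conditions on the branches outside $[s,s+T]$ have probability at least $c$, because the drift under $\mathbb P$ is positive.

Let $\pi_T$ be the $\mathbb P_{\rho_c}$-probability of the conditions inside the interval. With positive probability, the tilted walk stays strictly below its starting point forever. If $K_0$ is large, then with probability close to one its first passage below $-b$ occurs at an admissible $T$ and overshoots by at most $K_0$. Hence $\sum_T\pi_T\ge c_0$ for large $m$, where $K_0$ and $c_0$ do not depend on $K_1$.

Use the tilted channel on $[s,s+T]$. Condition on the states at its two ends and on all inputs and outputs outside it. The inputs inside are then uniform over the $M$ sequences that join these states. There are at most $e^\nu$ end states, so $M\ge\frac12e^{\kappa T-\nu}$ with probability at least $\frac12$, independently of the scores. By (14) and (2),
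$$\Pr(\mathcal A_{s,T},\ \text{error})\ge c\,e^{-\rho_c(b+K_0)}\big(\pi_T-2e^{-K_1}m^{-1/2}\big).$$
Choose $K_1$ large and sum over $T$ and $s$. The block is decoded incorrectly with probability at least
$$\epsilon_m=c\,m^{1-\rho_c/2}e^{-\rho_c\nu}. \tag{15}$$

*Completion of the proof.* Divide the frame into such blocks and reveal all boundary states. The blocks are then conditionally independent, and the optimal decoder treats them separately. The boundary states form a Markov chain, and (15) holds for every initial state. The probability of correct decoding is therefore at most $(1-\epsilon_m)^{\lfloor L/\lceil2T_c\rceil\rfloor}$. This proves (ii).

For the lower bound in (iii), a fixed closed detour wins with probability at most $e^{-nmE_0(1)}$, and $nmE_0(1)\ge\rho_c\nu+cm$. Take $\delta$ small. Then at most $e^{cm/2}$ detours meet a given block, have length at most $2T_c$, and have fewer than $\delta m$ nonzero inputs. They contribute $o(\epsilon_m)$, as do the longer detours by (13).

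Thus, with probability at least $\epsilon_m/2$, the ML decoder makes at least $\delta m$ errors within $2T_c$ levels of the block. Each error is counted for a bounded number of blocks, so $P_b(m,\infty)\ge c\epsilon_m$. ∎

### B. Probability of Staying Below a Barrier

In Subsections B–D, scores are $\rho$-scores, which are centered under $\mathbb P_\rho$. We assume only $m\ge\frac12\tau^{3/4}$. Fix $0<\varepsilon<1/20$ and put
$$h=\tau^\varepsilon,\qquad\ell=\lceil h^2\rceil,\qquad N=\lfloor\tau^{1-\varepsilon}\rfloor .$$
All estimates are for $\tau$ large in terms of $\varepsilon$. The constant in $O(\varepsilon)$ depends only on the channel, $n$ and $k$. A quantity is *negligible* if it is smaller than every power of $1/\tau$.

Call the output $\boldsymbol y$ on $\tau$ branches *regular* if every symbol has $|\phi|\le h^{1/4}$ and every interval $I$ satisfies
$$\Big|\sum_{j\in I}\mu_j\Big|\le\sqrt{|I|}\log\tau,\qquad\Big|\sum_{j\in I}(v_j-v)\Big|\le\sqrt{|I|}\log\tau .$$
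The density $Q_\rho$ is bounded by a multiple of the true output density. The moment assumption and Hoeffding's inequality therefore show that irregular outputs have negligible probability. For regular $\boldsymbol y$, Bernstein's inequality gives
$$\mathbb P_\rho\big(\min_jS_j<-\tau^{2/3}\ \big|\ \boldsymbol y\big)\le e^{-c\tau^{1/3}}. \tag{16}$$

**Lemma 2.** *Let*
$$\overline q=\mathbb P_\rho\big(S_j\le h^3\text{ for }j\le N\ \big|\ \boldsymbol y\big),$$
$$\underline q=\mathbb P_\rho\big(S_j\le h-j^{1/2-\varepsilon}\text{ for }j\le N,\ S_N\ge-\sqrt\tau\ \big|\ \boldsymbol y\big).$$
*Then $\mathbb E_\rho\overline q^{\,\lambda}\le\tau^{-\theta+O(\varepsilon)}$ and $\mathbb E_\rho\underline q^{\,\lambda}\ge\tau^{-\theta-O(\varepsilon)}$. The same holds with $-S$ in place of $S$.*

*Proof.* Let $\sigma^2=\operatorname{Var}_\rho\xi_j$, $M_j=\sum_{i<j}\mu_i$ and $V_j=\sum_{i<j}v_i$. Use (8) to couple $M_j$ with $\sigma\sqrt r\,A_j$. Conditionally on $(\boldsymbol y,A)$, use it again to couple $S_j-M_j$ with $\sqrt v\,B(V_j/v)$. The Brownian motion $B$ is then independent of $(\boldsymbol y,A)$.

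For regular $\boldsymbol y$ we have $|V_j-vj|\le\sqrt j\log\tau$. Replacing $V_j/v$ by $j$ therefore changes $B$ by at most $j^{1/4}\log^2\tau$, except with negligible probability. Since $v=(1-r)\sigma^2$, outside a negligible event,
$$|S_{\lfloor t\rfloor}-\sigma X_t|\le h/2+t^{1/3}\qquad(0\le t\le N). \tag{17}$$

Under (17), the event defining $\overline q$ implies $\sigma X_t\le3t^{1/3}$ on $[h^9,N]$. This boundary can be moved to zero by shifting $B$ by a function of bounded norm. By (9) with $p=1+\varepsilon$, its probability given $A$ is at most $K\,q(h^9,N)^{1/(1+\varepsilon)}$. Jensen's inequality, scaling and (10) give the first claim.

Conversely, under (17), the condition $\sigma X_t\le-2t^{1/2-\varepsilon}$ on $[1,N]$ implies the barrier condition in $\underline q$. This boundary also has bounded norm. By (9), its probability given $A$ is at least $c\,q(1,N)^{1+\varepsilon}$. The event $S_N<-\sqrt\tau$ is negligible, so the second claim follows. The argument does not depend on the sign of $S$. ∎

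The next lemma treats paths that stay below a barrier and also finish near it. For $i\le\ell$, let
$$\mathcal E_i=\{S_j-S_i\le4h\text{ for }i\le j\le\tau,\ \ S_\tau-S_i\ge-4h\}.$$

**Lemma 3.** *There is a function $p=p(\boldsymbol y)\in[\tau^{-3/2},\tau^{-1/2}]$ with the following properties.*

*(a) $\mathbb E_\rho\,p^\lambda\le\tau^{-\alpha+O(\varepsilon)}$.*

*(b) For regular $\boldsymbol y$ and $i\le\ell$, we have $\mathbb P_\rho(\mathcal E_i\mid\boldsymbol y)\le Khp$.*

*(c) $\mathbb E_\rho\big[p^{\rho-1}\,\mathbb P_\rho(\mathcal G\mid\boldsymbol y)^2\big]\ge\tau^{-\alpha-O(\varepsilon)}$. Here $\mathcal G$ is the event that $S_\tau\ge\log p-\varepsilon\log\tau$ and*
$$S_j\le0\ \ (j\le\ell),\qquad S_j\le-h\ \ (\ell\le j\le\tau-\ell),\qquad S_j\le\log p\ \ (j\ge\tau-\ell).$$

*Proof.* Split the window into five consecutive pieces of lengths $\ell$, $N$, $\tau-2\ell-2N$, $N$ and $\ell$. Let $\overline q_2,\underline q_2$ be the quantities of Lemma 2 for the walk $S_{\ell+j}-S_\ell$. Let $\overline q_4,\underline q_4$ be those for the backward walk $S_{\tau-\ell-j}-S_{\tau-\ell}$. Put
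$$p=\tau^{-1/2}\max\{\overline q_2\overline q_4,\ \tau^{-1}\},\qquad\underline p=\tau^{-1/2}\underline q_2\underline q_4 .$$
The two pieces are independent and $2\theta\le\lambda$. Lemma 2 therefore gives (a), and also $\mathbb E_\rho\underline p^{\,\lambda}\ge\tau^{-\alpha-O(\varepsilon)}$.

For (b), we have $S_\ell-S_i\ge-\kappa\ell-h$ except with conditional probability $e^{-h}$, and always $S_\tau-S_{\tau-\ell}\le n\ell\log2$. Outside this exception, $\mathcal E_i$ implies the events defining $\overline q_2$ and $\overline q_4$. Given the other four pieces, it also confines the increment over the third piece to an interval of length $8h$. Now (7) gives (b).

For (c), let $\mathcal F$ be generated by the outputs in the second and fourth pieces. Both $p$ and $\underline p$ are $\mathcal F$-measurable. We impose conditions on the five pieces that together imply $\mathcal G$.

On the first piece, require $S_j\le0$ throughout and $-3h\le S_\ell\le-2h$. The second condition has probability at least $c$, by the central limit theorem. When it holds, some cyclic shift of the increments satisfies the first condition. The two thus have probability at least $c/\ell$. Impose the same conditions on the backward walk $S_{\tau-j}-S_\tau$ in the fifth piece.

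On the second and fourth pieces, require the events defining $\underline q_2$ and $\underline q_4$. Then both $D=-S_{\ell+N}$ and $D'=S_\tau-S_{\tau-\ell-N}$ lie in $[\tau^{1/2-2\varepsilon},2\sqrt\tau]$.

On the third piece, the walk starts at $-D$. It must stay below $-h$ and end in $[z-\varepsilon\log\tau,\,z]$, where $z=\log p-D'$. Given $\mathcal F$, its increments are independent and identically distributed.

Apply (8) to all but the last $\ell$ of these increments. By the reflection principle, the Brownian motion stays below $-2h$ and ends within $h$ of $z$ with probability at least $cDD'\tau^{-3/2}\ge c\tau^{-1/2-4\varepsilon}$. The walk then stays below $-h$ and ends within $2h$ of $z$, except with negligible probability. By the Berry–Esseen theorem, the last $\ell$ increments take it into the target interval with probability at least $1/h$. They cannot cross the barrier, because they add at most $n\ell\log2=o(D')$.

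Hence $\mathbb P_\rho(\mathcal G\mid\mathcal F)\ge\tau^{-O(\varepsilon)}\underline p$. By conditional Jensen's inequality, the expectation in (c) is at least $\tau^{-O(\varepsilon)}\mathbb E_\rho[p^{\rho-1}\underline p^{\,2}]$. Hölder's inequality gives
$$\mathbb E_\rho\underline p^{\,\lambda}\le\big(\mathbb E_\rho[p^{\rho-1}\underline p^{\,2}]\big)^{\lambda/2}\big(\mathbb E_\rho p^\lambda\big)^{1-\lambda/2},$$
and (c) follows from the two moment bounds. ∎

We also need to control merging. Suppose the labels of one or two paths, called *spines*, have been revealed over at most $\tau$ branches, and no portion of a spine has score above $2\tau^{2/3}$. A *link* is a segment that begins and ends at spine nodes and otherwise avoids the spines.

Assume that the links between any two given nodes have expected total weight at most $e^{-\nu/2}$. Consider paths from the root that are fresh off the spines and contain a link. Their expected total weight is at most
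$$\sum_{i\ge1}(2\tau+2)^{2i+1}\,e^{2(i+1)\tau^{2/3}}\,e^{-i\nu/2}\le e^{-\nu/4}. \tag{18}$$
Here $i$ is the number of links. The first factor counts the choices of their end nodes and of the last spine node visited. Different segments occupy different levels, so their expected weights multiply. The final segment off the spines contributes at most $1$.

Let $\mathcal U_T$ be the set of input sequences of length $T\le\tau$ that begin with a nonzero symbol and have no run of $\lceil m/2\rceil$ zeros. These are open detours, and $|\mathcal U_T|\ge e^{\kappa T}/4$.

### C. Upper Bound on the Truncation Error

The first step shows that a large lead, once gained, is kept by some descendant.

**Lemma 4.** *Let $T\le\tau$. Outside an event of negligible $\mathbb P_\rho$-probability, some path of $T$ branches from a given node of the correct path has score at least $-h$.*

*Proof.* Fix a regular $\boldsymbol y$ and put $g=\lceil h^{1/4}\rceil$. Since $\imath_\rho\ge-|\phi|$, any $2g^2$ or fewer branches have total score at least $-h/2$. We may thus assume $T'=T-g^2\ge g^2$.

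Restart the score after the first $g^2$ branches. Let $\mathcal H$ be the event that the restarted score stays in $[-\tau^{2/3},g]$ and ends at or above $-g$. We claim that
$$\beta:=\mathbb P_\rho(\mathcal H\mid\boldsymbol y)\ge\exp(-\log^4\tau). \tag{19}$$

Define $M_j$ and $V_j$ as in Lemma 2 for these $T'$ branches, and put $V=V_{T'}$. By (8) and (16), it suffices to show that $M_j+B(V_j)$ stays below $g/2$ and ends in $[-1,1]$ with probability $\exp(-O(\log^3\tau))$.

The endpoint condition has probability $\exp(-O(\log^2\tau))$. It is independent of the bridge $B^\circ(t)=B(t)-tB(V)/V$. Write $d(t)=1+\min\{t,V-t\}$. Regularity, applied from both ends, gives
$$|M_j-V_jM_{T'}/V|\le K\sqrt{d(V_j)}\,\log\tau+K\log^2\tau .$$
With probability at least $1/2$, we have $B^\circ(t)\le\sqrt{d(t)}\log\tau$ for all $t$. Shift the bridge down by $(K+1)(\sqrt{d(t)}-1)\log\tau$, a function whose squared norm is $O(\log^3\tau)$. After the shift, $M_j+B(V_j)\le O(\log^2\tau)\le g/2$. Inequality (9) now proves (19).

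For the rest of this proof, modify the weights by giving each of the first $g^2$ branches the weight $e^{-\kappa}$. This is the expected weight of a fresh branch, so (4) is unchanged. Let $Z$ be the total weight of the paths in $\mathcal U_T$ that satisfy $\mathcal H$. Given $(\boldsymbol x,\boldsymbol y)$, (3) yields $\mathbb EZ\ge\beta/4$.

Two terms of $Z$ are independent unless the paths share one of the last $T'$ branches. Take one path satisfying $\mathcal H$ as a spine. A path that shares such a branch with it either contains a link, or follows the spine beyond level $g^2$ and then never returns after leaving it. By (18),
$$\operatorname{Var}Z\le\big(e^{-\nu/4}+\tau e^{g-\kappa g^2}\big)\,\mathbb EZ .$$
By Chebyshev's inequality and (19), $\Pr(Z=0)$ is negligible. When $Z>0$, some path has score at least $-h/2-g\ge-h$. ∎

*Proof of Theorem 2(i).* Let $\mathcal A$ be the event that a most likely path up to level $s+\tau$ ends with an open detour starting at level $s$. Measure all scores from level $s$. By (2),
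$$\mathbb P(\mathcal A)\le e^{-\Gamma\tau}\,\mathbb E_\rho[e^{\rho S_\tau};\mathcal A'],$$
where $\mathcal A'$ is the event that an open detour has the largest score among all paths of $\tau$ branches from the correct node at level $s$.

Let $\mathcal N$ be the union of three events:

- the output is irregular;
- some open detour from level $s$ has score above $h$ at some level of the window;
- from some node of the correct path, no continuation to level $s+\tau$ has score at least $-h$.

The second event has probability at most $\tau e^{-h}$, and Lemma 4 covers the third. Hence $\mathcal N$ is negligible.

By (5), $\mathbb E_\rho[e^{S_\tau};\mathcal A']\le1$. Hölder's inequality then bounds the contribution of $\mathcal A'\cap\mathcal N$ by $\mathbb P_\rho(\mathcal N)^{1-\rho}$. The contribution of $\{S_\tau<-h\}$ is at most $e^{-\rho h}$. Both are negligible.

On the remainder of $\mathcal A'$, the correct score never exceeds $3h$. Otherwise some continuation would finish above $2h$ and beat every open detour. So the correct path satisfies $\mathcal E_0$, and so does the winning detour.

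By (3) and Lemma 3(b), the probability given $(\boldsymbol x,\boldsymbol y)$ that such a detour exists is at most
$$\min\{1,\,Khp\,e^{-S_\tau}\}\le(Khp)^\rho e^{-\rho S_\tau}.$$
Applying Lemma 3(b) to the correct path, and then Lemma 3(a), we obtain
$$\mathbb P(\mathcal A)\le e^{-\Gamma\tau}\big(\mathbb E_\rho(Khp)^\lambda+\text{negligible}\big)\le\tau^{-\alpha+O(\varepsilon)}e^{-\Gamma\tau}. \tag{20}$$

In the event of Theorem 2(i), the final open detour has some length $T\ge\tau$. For $T\le2\tau$, use (20) with $T$ in place of $\tau$. For $T>2\tau$, use (6). Summing over $T$ and letting $\varepsilon\to0$ completes the proof. ∎

### D. Lower Bound for Every Decision Rule

*Proof of Theorem 2(ii).* Reveal the inputs before $u_t$ to the decoder, and renumber the levels so that $t=0$. For any distribution $(\pi_i)$ we have $1-\max_i\pi_i\ge\frac12(1-\sum_i\pi_i^2)$. Every rule therefore errs on $u_0$ at least half as often as a sample from the posterior distribution does.

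Let $Z=\sum_{\boldsymbol u}e^{\lambda S_\tau(\boldsymbol u)}$, summed over all paths of $\tau$ branches. The posterior sample errs with probability at least
$$\sum_{\boldsymbol u'\in\mathcal U_\tau}\mathbb E\big[e^{\lambda S_\tau(\boldsymbol u')}/Z\big].$$

Fix $\boldsymbol u'\in\mathcal U_\tau$ and write $S'$ for its score. Let $\widehat{\mathbb P}$ be the law under which $\boldsymbol y$ has the product density $Q_\rho$, and the labels of $\boldsymbol 0$ and $\boldsymbol u'$ are conditionally independent with law $\mathbb P_\rho(\cdot\mid\boldsymbol y)$. The rest of the code keeps its conditional law. By (2) and (3),
$$\mathbb E\big[e^{\lambda S_\tau'}/Z\big]=e^{-(\Gamma+\kappa)\tau}\,\widehat{\mathbb E}\big[e^{\rho(S_\tau+S_\tau')}/Z\big]. \tag{21}$$

Condition on $\boldsymbol y$ and on the labels of the two spines $\boldsymbol 0$ and $\boldsymbol u'$. Suppose that $\boldsymbol y$ is regular, and that both spines satisfy $\mathcal G$ and stay above $-\tau^{2/3}$. We claim that
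$$Z\le\tau^{O(\varepsilon)}p^\lambda\quad\text{with conditional probability at least }1/2. \tag{22}$$
By the independence of triples of branches, every other path is fresh off the spines. The paths fall into three classes.

*Paths containing a link.* A link from one spine to the other with $T<m$ branches requires a run of $m-T$ zeros in $\boldsymbol u'$. A link from a spine to itself has more than $m$ branches. Every link thus has at least $m/2$ branches. By (4) and (18), this class has expected total weight at most $e^{-\nu/4}$.

*Paths without links whose last spine node is at a level $i>\ell$.* This class includes the spines. By $\mathcal G$, its expected total weight is at most $2\tau e^{-h}+2(\ell+1)p$.

*Paths without links whose last spine node is at a level $i\le\ell$.* Those that leave the spine at a score below $-h$ have negligible expected total weight. The others leave at a score in $[-h,0]$. Outside an event of probability $2(\ell+1)\tau e^{-h}$, none of them ever exceeds $h$. Those that stay below $h$ and end above $-h$ satisfy $\mathcal E_i$, so by (3) and Lemma 3(b) their expected total weight is at most $K\ell hp$. Those that end below $-h$ contribute at most $2(\ell+1)e^{-\rho h}$ to the expectation of $Z$.

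A set of paths of total weight $w$ contributes at most $w^\lambda$ to $Z$. Since $p\ge\tau^{-3/2}$, Markov's inequality now gives (22).

On $\mathcal G$, the final score is at least $\log p-\varepsilon\log\tau$. The expectation on the right of (21) is therefore at least
$$\tau^{-O(\varepsilon)}\,\mathbb E_\rho\big[p^{2\rho-\lambda}\,\mathbb P_\rho(\mathcal G\mid\boldsymbol y)^2\big]-\text{negligible},$$
where the last term accounts for irregular outputs and for (16). As $2\rho-\lambda=\rho-1$, Lemma 3(c) bounds this below by $\tau^{-\alpha-O(\varepsilon)}$. Summing (21) over $\mathcal U_\tau$ and letting $\varepsilon\to0$ proves (ii).

Finally, an error of the best state strategy requires either the event in (i) or a winning closed detour covering branch $t$. By (6), the latter has probability at most $\sum_{T>m}Te^{-\Gamma T}$. For $m\ge2\tau$ this is exponentially smaller than $e^{-\Gamma\tau}$, which gives the last assertion of the theorem. ∎

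*Proof of the Corollary.* Apply (14) with $a=\rho$, $T=\tau$, $M=e^{\kappa\tau}$ and $b=\frac12\log\tau$. For a large constant $K$, the Berry–Esseen theorem gives $\mathbb P_\rho(-b-K\le S_\tau\le-b)\ge2/\sqrt\tau$. By (2), the frame error probability of the block code is at least $c\,\tau^{-\lambda/2}e^{-\Gamma\tau}$, as in [6], [7]. Its bit error rate is at least $1/(k\tau)$ times this. Theorem 2 and Lemma 1 complete the proof. ∎

### E. The Window with Negligible Degradation

*Proof of Theorem 3.* A rule with a shorter delay is also a rule with delay $\lfloor\tau^*-\eta\log m\rfloor$. Theorems 1(iii) and 2(ii) show that the ratio in (ii) is at least $m^{\eta\Gamma-o(1)}$.

For (i), we bound the probability that the truncated and ML decisions on $u_t$ differ. One of them is then wrong. Hence the event of Theorem 2(i) occurs, or a winning closed detour covers branch $t$.

The first event has probability at most $m^{-\eta\Gamma+o(1)}P_b(m,\infty)$. This follows from Theorem 2(i) if $\tau\le m^{4/3}$, and from (6) otherwise. It remains to show that the second event, together with a disagreement, has probability at most $e^{-\rho_c\nu-cm}$.

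Concavity gives $\Gamma\le\gamma(\rho_c-\rho)<\gamma\rho_c$, so $\tau_F>T_c$. Fix a small $\delta>0$ and put $\tau_0=\lfloor(1-\delta)\tau_F\rfloor$. By (13), we may assume that the detour covering branch $t$ occupies an interval $I$ with $|I|\le(1+\delta)T_c$.

If both decoded paths visit the correct state at level $t+\tau_0$, they share its survivor and agree on $u_t$. A disagreement therefore requires a second winning detour across that level, either closed or open up to level $t+\tau$. Its interval $J$ satisfies $|J|\ge\min\{m,\tau-\tau_0\}\ge cm$.

For $0<\zeta\le1-\rho_c$, the intersection of events with probabilities $P_1$ and $P_2$ has probability at most $P_1^{\rho_c}P_2^\zeta$. Apply this to (5), with $\rho_c$-scores on $I$ and $\rho$-scores on $J$. By (2), both detours win with probability at most
$$e^{-\rho_c\nu}\,\mathbb E'e^{-\zeta S(J)}. \tag{23}$$
Here $S(J)$ is the $\rho$-score of the correct path on $J$, and $\mathbb E'$ uses $\mathbb P_{\rho_c}$ on $I$ and $\mathbb P$ elsewhere.

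We show that $\mathbb E'S(J)\ge c|J|$. Let $\xi$ be the $\rho$-score of one branch. Since $\mathbb Ee^{-\rho\xi}=e^{-\Gamma}$, Jensen's inequality gives $\rho\,\mathbb E\xi=\Gamma+\delta_0$ with $\delta_0>0$. Nonnegativity of the divergence of $\mathbb P_{\rho_c}$ from $\mathbb P_\rho$ gives $\rho\,\mathbb E_{\rho_c}\xi\ge\Gamma-\rho_c\gamma$.

The claim is immediate if $I$ and $J$ are disjoint. Otherwise $|J\setminus I|\ge\tau_0-(1+\delta)T_c$, and
$$\begin{aligned}\rho\,\mathbb E'S(J)&\ge(1+\delta)T_c(\Gamma-\rho_c\gamma)+|J\setminus I|(\Gamma+\delta_0)\\&\ge\Gamma\tau_0-(1+\delta)\rho_c\nu+\delta_0|J\setminus I|\\&\ge-2\delta\rho_c\nu-\Gamma+\delta_0|J\setminus I| .\end{aligned}$$
For small $\delta$ we have $|J\setminus I|\ge(\tau_F-T_c)/2$, which is a fixed positive multiple of $m$. The last line is then at least $c|J|$.

The variable $\xi$ has a finite moment generating function near zero under both laws. For a small fixed $\zeta$, (23) is therefore at most $e^{-\rho_c\nu-c|J|}$. There are $O(m^2)$ choices of $I$, and at most $T$ choices of $J$ of each length $T\ge cm$. Summing over them completes the proof. ∎

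## V. Numerical Evaluation for Binary Symmetric Channels

On the BSC, $r=0$ and all exponents are explicit. Let $\epsilon$ be the crossover probability, and let $\delta_R<1/2$ have binary entropy $\log2-R$. Then
$$1+\rho=\frac{\log[(1-\epsilon)/\epsilon]}{\log[(1-\delta_R)/\delta_R]},\qquad E_r(R)=D(\delta_R\|\epsilon),\qquad\alpha=\frac{3(1+\rho)}2 .$$
The polynomial factor of the truncation error is thus, up to $\tau^{o(1)}$, the cube of the factor for block codes. The gain in the Corollary is $\tau^{\rho-o(1)}$.

For example, take rate one-half codes with $n=2$, $k=1$ and $\epsilon=0.05$, which is slightly above the cutoff rate. Then $\rho\approx0.41$, $\rho_c\approx0.88$, $\Gamma\approx0.0574$ and $\alpha\approx2.11$. Equation (12) becomes
$$\tau^*\approx10.6\,m-46.6\log m .$$
This is an asymptotic expansion. Its remainder $o(\log m)$ has not been quantified, so it is not a design formula for small $m$.

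The result confirms, for large memory, the remark in [1] that Forney's window is an overestimate. It also shows where the excess comes from. The factor in the ML error contributes $1-\rho_c/2<1$ to the numerator in (12). The barrier effect and the other factors in the truncation error contribute $\alpha>3/2$, which is the larger part.

## VI. Concluding Remarks and Future Work

For symmetric channels whose log-likelihood ratio has all moments, we have found the order of the ML error of the best finite-state encoders above the cutoff rate, and the polynomial order of the truncation error of the random ensemble above the critical rate. Together they determine the truncation window of the ensemble to within $o(\log m)$ for $R_0<R<C$.

The converse in Theorem 1 holds for every encoder, whereas the lower bound in Theorem 2 holds for every decision rule but only on average over the ensemble. Whether a specially designed code can improve on the exponent $\alpha$ is open. The boundary rates $R=R_0$ in Theorems 1 and 3 and $R=R_{cr}$ in Theorem 2 are not covered. It would also be of interest to carry out the same second-order analysis for the early-elimination window of [1].
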